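# Model-Free Adaptive Predictive Control: A Counterexample and a Short Stability Proof for Stable Plants under Sign Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*—The stability theorem for full-form model-free adaptive predictive control (MFAPC) asserts that every sufficiently large weight λ gives bounded signals and convergence to a constant reference. This assertion is false as stated. We give a stable, minimum-phase, exactly identified linear plant whose closed loop diverges for every λ > 0. We then prove both conclusions under three conditions: the plant is globally Lipschitz and uniformly exponentially stable, its steady-state map crosses the reference upward, and the predictor is bounded with a uniformly positive step-response sum. The proof sums one scalar inequality. For exactly identified linear plants, apart from degenerate cases, open-loop stability and one sign condition are necessary and sufficient.

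*Index Terms*—model-free adaptive predictive control, full-form dynamic linearization, low-gain integral control, BIBO stability

## I. INTRODUCTION

Model-free adaptive control (MFAC) describes an unknown plant by a linear relation between input and output increments, and estimates the coefficients online [2], [3]. Zhang [1] extended the full-form version to a prediction horizon of $N$ steps. The main result there, Theorem 2, states that a sufficiently large input weight λ yields zero limiting error and BIBO stability for a constant reference. Its proof uses companion matrices, adapted norms and a comparison sequence, over thirty numbered formulas.

Zhang later questioned this contraction technique and analyzed MFAC through its closed-loop polynomial, observing that a large λ does not remove the error for ramp references [4]. We use such a polynomial to show that the theorem of [1] fails even for constant references. It therefore cannot be proved at its stated strength, and the theorem proved here has additional hypotheses.

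The repair rests on the fact that, for large λ, MFAPC is a perturbed low-gain integrator. Low-gain integral control of stable plants goes back to Davison [5] and, for nonlinear plants, to Desoer and Lin [6]. The closest result known to us is that of Simpson-Porco [7]. It gives exponential stability for constrained multivariable discrete-time plants with a constant gain and a strongly monotone steady-state map, using a converse Lyapunov theorem. Our plant is scalar, but the gain varies with time and monotonicity is not required.

The devices in our proof are also classical. The integral of the steady-state nonlinearity is the Lur'e–Popov term; see [8] for Popov methods in discrete-time integral control. Summing a descent inequality to absorb delay errors is standard for gradient methods [9], and related ideas are used in feedback optimization [10]. No theorem from these works is needed below.

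This paper contributes the following.

1) Counterexamples to Theorem 2 of [1] (Section IV).

2) A short proof of both its conclusions for Lipschitz, uniformly exponentially stable plants, under a direction condition on the plant and boundedness and sign conditions on the predictor (Theorem 1). All pseudo orders, horizons, step factors in $(0,1]$ and initial states are allowed.

3) A necessary and sufficient condition for nondegenerate, exactly identified linear plants (Theorem 2).

Section II recalls the models. Section III gives the control law and the results, Section IV the examples, and Section V the conclusion. The proofs are in the Appendix.

## II. DYNAMIC LINEARIZATION AND PREDICTIVE MODELS

### A. System Model

Norms are Euclidean or spectral, and Δ is the backward difference. The plant is

$$y(k+1)=f\big(y(k),\dots,y(k-n_y),u(k),\dots,u(k-n_u)\big),\qquad k\ge0. \tag{1}$$

For pseudo orders $1\le L_y\le n_y$ and $1\le L_u\le n_u$, put

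$$H(k)=[y(k),\dots,y(k-L_y+1),u(k),\dots,u(k-L_u+1)]^T .$$

Assumptions 1 and 2 of [1] require that $f$ be continuously differentiable and that

$$|y(k_1+1)-y(k_2+1)|\le b\,\|H(k_1)-H(k_2)\| . \tag{2}$$

The design is based on the model

$$\Delta y(k+1)=\phi^T(k)\Delta H(k), \tag{3}$$

where $\phi(k)$ is called the pseudo-gradient (PG).

We also write (1) as $x(k+1)=F_{u(k)}(x(k))$, with the state

$$x(k)=[y(k),\dots,y(k-n_y),u(k-1),\dots,u(k-n_u)]^T .$$

### B. Predictive System Model

Fix horizons $1\le N_u\le N$. At time $k$ the controller holds an estimate $\hat\phi(k)$ and forecasts $\hat\phi(k+1),\dots,\hat\phi(k+N-1)$. Iterate (3) with these vectors, taking $\Delta u(k+i)=0$ for $i\ge N_u$. The $N$ predicted outputs have the form

$$Y_N(k+1)=Ey(k)+\Gamma(k)z(k)+\Psi(k)\,[\Delta u(k),\dots,\Delta u(k+N_u-1)]^T. \tag{4}$$

Here $E=[1,\dots,1]^T$, and $z(k)$ is $\Delta H(k)$ with the entry $\Delta u(k)$ deleted. In the notation of [1], Ψ is the estimate of $\tilde\Psi_{Nu}$, and Γ is the estimate of $[\tilde\Psi_Y,\tilde\Psi_U]$ without its last column, which is zero.

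The first column of Ψ is the predicted step response. With $g=[1,0,\dots,0]^T$, its sum is

$$S(k)=g^T\Psi^T(k)E .$$

*Remark 1:* In [1], the estimate comes from the projection algorithm of [3]. Its correction is proportional to $\Delta y(k)-\hat\phi^T(k-1)\Delta H(k-1)$, and a reset restores the initial value. The forecasts come from an autoregression on past estimates, whose weights are corrected in proportion to its own prediction error. Suppose that all stored estimates start at $\phi_0$, the initial weights sum to one, and the data obey $\Delta y(k+1)=\phi_0^T\Delta H(k)$. Then every correction vanishes, so all estimates and forecasts remain equal to $\phi_0$. Our counterexamples are of this kind, and hence are runs of the adaptive algorithm itself.

## III. CONTROL LAW AND STABILITY ANALYSIS

### A. The MFAPC Law

Let the reference $y^*$ be constant and put $e(k)=y^*-y(k)$. For $\lambda>0$, the law (12)–(13) of [1] reads

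$$\Delta u(k)=\kappa(k)e(k)-P(k)\Gamma(k)\Lambda z(k), \tag{5}$$

$$P=g^T(\Psi^T\Psi+\lambda I)^{-1}\Psi^T,\qquad \kappa=\rho PE . \tag{6}$$

The step factor $\rho=\rho_{L_y+1}$ and the diagonal entries of the diagonal matrix Λ lie in $(0,1]$.

From (6) we get $\lambda P=g^T\Psi^T-P\Psi\Psi^T$. Therefore $\|\Psi\|\le M$ implies

$$\|P\|\le \frac M\lambda,\qquad |\lambda\kappa-\rho S|\le\frac{\rho M^3\sqrt N}{\lambda}. \tag{7}$$

Thus the integral gain κ is approximately $\rho S/\lambda$.

### B. Stability Analysis

Theorem 2 of [1] claims that, for all sufficiently large λ,

1) $e(k)\to0$;

2) the loop is BIBO stable, meaning that $u$ and $y$ are bounded.

We prove these conclusions under the following conditions.

*Condition C1 (stable plant):* The function $f$ is globally Lipschitz. For each constant input $v\in\mathbb R$, the map $F_v$ has a fixed point $\bar x(v)=[h(v),\dots,h(v),v,\dots,v]^T$. There is an integer $m\ge1$ such that the $m$-th iterate satisfies

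$$\|F_v^m(x)-\bar x(v)\|\le\tfrac12\|x-\bar x(v)\|\qquad\text{for all }x,v. \tag{8}$$

*Condition C2 (direction):* The steady-state map $h$ satisfies

$$\limsup_{v\to-\infty}h(v)<y^*<\liminf_{v\to+\infty}h(v).$$

*Condition C3 (predictor):* There are $M,s>0$, independent of $k$ and λ, such that $\|\Psi(k)\|\le M$, $\|\Gamma(k)\|\le M$ and $S(k)\ge s$.

The opposite control direction is covered by replacing $u$ with $-u$.

*Remark 2:* Inequality (8) expresses global exponential stability, uniformly in the constant input. It holds for every linear plant with poles inside the unit circle. It also holds for a Lipschitz, continuously differentiable $f$ with $\sum_i|\partial f/\partial y(k-i)|\le\alpha<1$. In that case $h(v)$ is the fixed point of a scalar contraction. Once the stored inputs equal $v$, the largest stored deviation $|y-h(v)|$ shrinks by the factor α every $n_y+1$ steps.

*Remark 3:* Boundedness of Ψ and Γ is also used in [1, Remark 2], whereas the condition on $S$ is new. C3 involves only quantities computed by the controller, so one extra reset can enforce it. Fix $M\ge N\ge s$. Whenever C3 would fail, use throughout the horizon the PG with entry $L_y+1$ equal to one and all other entries zero. This gives $\Gamma=0$, $\|\Psi\|\le N$ and $S=N$.

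Let $d(k)=\|x(k)-\bar x(u(k-1))\|$ be the distance from the current equilibrium.

*Lemma 1:* Under C1, $h$ is Lipschitz with some constant ℓ. Moreover, there is a constant γ, depending only on the plant, such that for every initial state, every input and every $T\ge0$,

$$\sum_{k=0}^Td(k)^2\le\gamma\Big(d(0)^2+\sum_{k=0}^T\Delta u(k)^2\Big). \tag{9}$$

*Theorem 1:* Let the plant (1) be controlled by (5)–(6), and let C1–C3 hold. Put

$$\beta=1+\frac{4M^2}{\rho s},\qquad \lambda_{\min}=M\sqrt N\,\max\Big\{\frac{2M^2}{s},\ \frac\ell2+\frac{\beta^2}4+\gamma\Big\}. \tag{10}$$

Then 1) and 2) hold for every $\lambda>\lambda_{\min}$ and every initial state. In addition, $\sum_k e(k)^2<\infty$.

To see how far such conditions are necessary, consider the linear plant

$$y(k+1)=\sum_{i=1}^{L_y}a_i\,y(k-i+1)+\sum_{j=1}^{L_u}b_j\,u(k-j+1). \tag{11}$$

This is (1) with $n_y=L_y$, $n_u=L_u$ and zero coefficients on the oldest output and input. It satisfies Assumptions 1 and 2 of [1], and its coefficient vector is a constant PG. Define

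$$A(w)=1-\sum_i a_iw^i,\qquad B(w)=\sum_j b_jw^j .$$

*Theorem 2:* Let (11) be controlled by (5)–(6), with all estimates and forecasts equal to the true PG, $x(0)=0$ and $y^*\ne0$. Suppose that $A$ and $B$ are coprime, $A$ has no zero on $|w|=1$, and $SB(1)\neq0$. Let $G=B(1)/A(1)$ be the static gain.

a) If $A$ has no zero in $|w|<1$ and $SG>0$, then 1) and 2) hold for all sufficiently large λ.

b) Otherwise, the pair $(u,y)$ is unbounded for all sufficiently large λ.

*Proof:* Lemma 1 and both theorems are proved in the Appendix.

## IV. EXAMPLES

*Example 1 (Theorem 2 of [1] is false):* Take $L_y=L_u=2$, $N=2$, $N_u=1$ and

$$y(k+1)=-\tfrac32y(k)-\tfrac9{16}y(k-1)+u(k)-\tfrac34u(k-1). \tag{12}$$

This plant has a double pole at $-3/4$, a zero at $3/4$, leading input coefficient $1$ and static gain $4/49$. Start at rest with $y^*=1$, and initialize the estimator at the true PG as in Remark 1.

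The step response begins with $1,-5/4$. Hence

$$\Psi=[1,-\tfrac54]^T,\qquad S=-\tfrac14,\qquad \kappa=-\frac{\rho}{4\lambda+41/4}<0 .$$

The closed-loop polynomial χ in (17) has $\chi(0)=1$ and $\chi(1)=\kappa/4<0$, so it vanishes at some $w_0\in(0,1)$. Since $B(w_0)=w_0(1-3w_0/4)\ne0$, identity (18) shows that $y$ is unbounded. Both 1) and 2) therefore fail, for every $\lambda>0$ and all step factors in $(0,1]$.

Of our conditions, only the sign requirement in C3 is violated. The example also locates an error in the proof of [1]. Inequality (32) there asserts $PE>0$, although only an upper bound on $PE$ is derived.

*Example 2 (C1 and C2 cannot be omitted):* Let $N=N_u=1$, with exact estimates, and consider the two plants

$$y(k+1)=-2y(k)+u(k),\qquad y(k+1)=u(k)-2u(k-1).$$

Both have $S=1$. The first has $h(v)=v/3$ and violates only (8). The second has $h(v)=-v$ and violates only C2. By Theorem 2, both loops are unbounded for all large λ when started at rest with $y^*\ne0$.

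*Example 3 (a condition on the predictor is unavoidable):* Start any plant (1) at an equilibrium whose output differs from $y^*$. Take $N=2$ and $N_u=1$. Initialize as in Remark 1 with $\hat\phi_1=-2$, $\hat\phi_{L_y+1}=\pm1$ and all other entries zero. Then $\Psi=\pm[1,-1]^T$, so $\kappa=0$. Since $z(0)=0$, the input, output and estimates never change. Thus 1) fails for every λ.

*Remark 4:* The paper [1] also imports Assumptions 3 and 4 of [2] without stating them, and we have not been able to check their wording. Example 1 meets the customary MFAC requirements [3]:

- The leading input coefficient and its estimate have a fixed sign and are bounded away from zero.
- Every bounded desired output is produced by a bounded input, because the plant is minimum phase.
- $\Delta H(k)\ne0$ for all $k\ge0$. Otherwise (5) would give $e(k)=0$, and the loop would be constant from then on.

Independently of the wording, Example 3 shows that no assumption on the plant alone can save the claim, as long as it admits one plant with an equilibrium away from the reference.

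*Example 4 (the plant simulated in [1]):* With $p(v)=(v-1)^3+1$, that plant is

$$y(k+1)=0.6y(k)-0.1y(k-1)+0.6p(u(k))-0.05p(u(k-1)). \tag{13}$$

Its steady-state map is $h=1.1p$. Although (13) is not globally Lipschitz, 1) and 2) hold for large λ under C3 when it starts at rest.

To see this, put $W(v)=\int_0^v(h(t)-y^*)\,dt$. Choose $R>0$ with $h(-R)<y^*<h(R)$ and $W(\pm R)>0$, and clip the argument of $p$ to $[-R,R]$. The clipped plant satisfies C2. It satisfies C1 because its linear part has poles $0.3\pm0.1i$. Its potential is positive for $|v|\ge R$.

Run the clipped plant with the matrices $\Psi(k),\Gamma(k)$ of the original loop. The right side of (16) is zero, so $|u(k)|<R$ for all $k$ once $\lambda>\lambda_{\min}$. The clipping is never active, the two loops coincide, and Theorem 1 gives the result. Here the threshold depends on $y^*$ through $R$.

## V. CONCLUSION

A large weight does not by itself stabilize MFAPC, and a longer horizon can reverse the sign of its integral action. Under C1–C3, the law is a perturbed gradient descent on the integral of the steady-state error, which gives tracking and boundedness together. None of the three conditions can simply be dropped. We do not claim that they are necessary for every nonlinear plant, and we have not treated linear plants with poles on the unit circle.

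## APPENDIX

### A. Proof of Lemma 1

The letter $c$ denotes constants that depend only on the plant. Since $f$ is Lipschitz, the state reached after $j\le m$ steps is a Lipschitz function of the starting state and the $j$ inputs. By (8),

$$\begin{aligned}\|\bar x(v')-\bar x(v)\|&\le\|F_{v'}^m(\bar x(v'))-F_v^m(\bar x(v'))\|+\|F_v^m(\bar x(v'))-\bar x(v)\|\\&\le c|v'-v|+\tfrac12\|\bar x(v')-\bar x(v)\|.\end{aligned}$$

So $\bar x$, and hence $h$, is Lipschitz.

Fix $k\ge0$ and $0\le j\le m$, and put $v=u(k-1)$. The inputs $u(k),\dots,u(k+j-1)$ differ from $v$ by at most $\sigma=\sum_{i=k}^{k+j-1}|\Delta u(i)|$. Thus $x(k+j)$ is within $c\sigma$ of $F_v^j(x(k))$, and $\bar x(u(k+j-1))$ is within $c\sigma$ of $\bar x(v)$. It follows that

$$d(k+j)^2\le2\|F_v^j(x(k))-\bar x(v)\|^2+c\sum_{i=k}^{k+j-1}\Delta u(i)^2. \tag{14}$$

The first term on the right is at most $c\,d(k)^2$. For $j=m$ it is at most $\frac12d(k)^2$, by (8).

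Bound each $d(t)^2$, $0\le t\le T$, by (14). Use $(k,j)=(0,t)$ if $t<m$, and $(k,j)=(t-m,m)$ otherwise. Adding these bounds gives

$$\sum_{t=0}^Td(t)^2\le c\,d(0)^2+\frac12\sum_{t=0}^Td(t)^2+c\sum_{t=0}^T\Delta u(t)^2 ,$$

which proves (9). ∎

### B. Proof of Theorem 1

By (7), C3 and (10),

$$\frac{\rho s}{2\lambda}\le\kappa(k)\le\frac{M\sqrt N}{\lambda}.$$

The vector $z(k)$ is the difference of two subvectors of $x(k)$, and these subvectors agree at every $\bar x(v)$. Hence $\|z(k)\|\le2d(k)$. Dividing (5) by $\kappa(k)$ now gives

$$\Big|e(k)-\frac{\Delta u(k)}{\kappa(k)}\Big|\le\frac{4M^2}{\rho s}\,d(k). \tag{15}$$

Define

$$W(v)=\int_0^v\big(h(t)-y^*\big)\,dt .$$

Since $|h(u(k-1))-y(k)|\le d(k)$, inequality (15) shows that $W'(u(k-1))$ is within $\beta d(k)$ of $-\Delta u(k)/\kappa(k)$. As $W'$ is ℓ-Lipschitz,

$$\begin{aligned}W(u(k))-W(u(k-1))&\le-\frac{\Delta u(k)^2}{\kappa(k)}+\beta d(k)|\Delta u(k)|+\frac\ell2\Delta u(k)^2\\&\le-\Big(\frac{\lambda}{M\sqrt N}-\frac\ell2-\frac{\beta^2}4\Big)\Delta u(k)^2+d(k)^2 .\end{aligned}$$

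Sum over $0\le k\le T$ and apply (9):

$$W(u(T))+\Big(\frac{\lambda}{M\sqrt N}-\frac\ell2-\frac{\beta^2}4-\gamma\Big)\sum_{k=0}^T\Delta u(k)^2\le W(u(-1))+\gamma d(0)^2. \tag{16}$$

The coefficient of the sum is positive by (10). By C2, $W(v)\to+\infty$ as $|v|\to\infty$, so $W$ is also bounded below. Therefore (16) shows that $u$ is bounded and $\Delta u$ is square summable. Then $d$ is square summable by (9), and $e$ is square summable by (15) and the lower bound on κ. In particular, $e(k)\to0$ and $y$ is bounded. ∎

### C. Proof of Theorem 2

The quantities Ψ, Γ and $S$ do not depend on $k$ or λ.

In case a), replace $u$ by $-u$ if necessary, so that $S>0$ and $G>0$. Then C1–C3 hold with $h(v)=Gv$, and Theorem 1 applies.

For b), introduce the formal series $Y=\sum_{k\ge0}y(k)w^k$ and $U=\sum_{k\ge0}u(k)w^k$. Since $x(0)=0$, for every $\lambda>0$ equations (11) and (5) become

$$AY=BU,\qquad (1-w)\big[(1+R_u)U+R_yY\big]+\kappa Y=\frac{\kappa y^*}{1-w}.$$

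Here $R_y$ and $R_u$ are polynomials whose coefficients are the entries of $P\Gamma\Lambda$, and $R_u(0)=0$. Put

$$\chi=(1-w)\big[(1+R_u)A+R_yB\big]+\kappa B, \tag{17}$$

so that $\chi(0)=1$ and $\chi(1)=\kappa B(1)$. Elimination gives

$$(1-w)\chi Y=\kappa y^*B,\qquad (1-w)\chi U=\kappa y^*A. \tag{18}$$

By (7), for large λ the gain κ is nonzero and has the sign of $S$. If $u$ and $y$ were bounded, both series would converge in $|w|<1$. By (18), a zero of χ in this disc would then be a common zero of $A$ and $B$, which is impossible. It therefore suffices to find a zero of χ in the disc.

Suppose first that $A$ has a zero in $|w|<1$. By (7), χ tends to $(1-w)A$ coefficientwise as $\lambda\to\infty$, with bounded degree. Rouché's theorem gives a zero of χ in $|w|<1$ for all large λ.

Suppose next that $A$ has no such zero. Then $A(1)>0$, because $A(0)=1$ and $A$ does not vanish on $[0,1]$. Since we are in case b), $SG<0$, and so $\chi(1)=\kappa B(1)<0$ for large λ. As $\chi(0)=1$, the polynomial χ vanishes in $(0,1)$. ∎
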